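# Measuring Entrywise Subspace Error: Tight Time Bounds under Exponential Time Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** When computed eigenvectors are read row by row, their error is naturally measured by the $\ell_{2\to\infty}$ distance between $r$-dimensional subspaces of $\mathbb R^n$. This distance is a minimum over the orthogonal group, and work on eigensolvers replaces it by a proxy. We bound the time needed to evaluate it, tightly up to the constant in the exponent, assuming the randomized Exponential Time Hypothesis (ETH) or its gap version (Gap-ETH). A factor of $\sqrt2$ is attainable in polynomial time. Under Gap-ETH, every smaller constant factor takes time $2^{\Omega(r^2)}$, already when $r=\Theta(\log n)$. Under ETH, relative error $1/n$ takes time $n^{\Omega(r^2)}$ for every large fixed $r$. A search over the whole group matches both bounds. For larger $r$ we give a faster randomized scheme, with time $n^{O(r)}$ at any fixed accuracy. Under Gap-ETH it is optimal for small fixed errors, with $n$ ranging from a large polynomial in $r$ to an exponential. The hard subspaces are incoherent and close in the spectral norm, so the lower bounds also limit how closely a stopping criterion can track the entrywise error.

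## 1 Introduction & Background

In spectral clustering and ranking, each row of an eigenvector matrix describes one data point. The largest error in a row can therefore matter more than the error in the spectral norm, and perturbation theory has been developed to control it [5, 7]. Since a basis is determined only up to an orthogonal transformation, the relevant quantity is

$$\operatorname{dist}_{2\to\infty}(V,Q):=\min_{Z\in\mathbb O_r}\|Q-VZ\|_{2\to\infty}.\tag{1}$$

Charisopoulos, Benson and Damle [6] analyze subspace iteration in this distance and design a residual that tracks it. They observe that the residual overshoots by a small factor. They also point out that neither a closed form nor a globally convergent method is available for (1), and in its place they use the transformation that is optimal for the Frobenius norm. This leaves open how closely any proxy or residual can follow (1), and at what cost. The dependence on $r$ is the central issue, because typically $r\ll n$. NP-hardness alone would say little here: it would not exclude an algorithm with running time $2^r\operatorname{poly}(n)$.

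Several related problems have been studied. Cape [4] examines the Frobenius alignment in other norms. Amir, Kovalsky and Dym [2] approximate the *sum* of the row errors within $\sqrt2$ by convex relaxation and polar rounding, and their method adapts to (1). Shu [13] proves that the least-squares problem is NP-hard for rectangular transformations. The width of a point set is hard to approximate [3, 14], and maximizing the Euclidean norm over a polytope is W[1]-hard in the dimension [12]. These last two problems search for a single vector, whereas (1) has $r(r-1)/2$ degrees of freedom. We know of no earlier lower bound for (1) that reflects this quadratic count.

We show that a constant fraction of these degrees of freedom can be made hard at once. At fixed accuracy, this remains true only until $r$ reaches the order of $\log n$. The table summarizes the optimal running times, up to polynomial factors.

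| Approximation factor | Regime | Time | Lower bound assumes |
|---|---|---|---|
| any constant in $(1,\sqrt2)$ | $r=\Theta(\log n)$ | $2^{\Theta(r^2)}$ | Gap-ETH |
| $1+1/n$ | $r$ large and fixed | $n^{\Theta(r^2)}$ | ETH |
| $1+\varepsilon$, small fixed $\varepsilon$ | $n$ from $r^{O(1)}$ to $2^{O(r)}$, as in Proposition 3 | $n^{\Theta(r)}$ | Gap-ETH |

All proofs not given in the main text appear in the appendices.

### 1.1 Notation

Let $\mathbb O_{n,r}$ be the set of $n\times r$ matrices with orthonormal columns, and let $\mathbb O_r=\mathbb O_{r,r}$. An unmarked norm is Euclidean or spectral, and $\|\cdot\|_{2\to\infty}$ is the largest Euclidean norm of a row. A *contraction* is a matrix of norm at most one. The *coherence* of $V\in\mathbb O_{n,r}$ is $\sqrt{n/r}\,\|V\|_{2\to\infty}$, and $\operatorname{dist}_2(V,Q)=\|VV^\top-QQ^\top\|$. Constants $c,C$ may change between statements.

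**Alignment problems.** The *cost* of a pair $(p,q)\in\mathbb R^r\times\mathbb R^r$ under $O\in\mathbb O_r$ is $\|Op-q\|$. The *value* of a list of pairs is the minimum over $O$ of the largest cost. Thus (1) is the value of the list $(p_i,q_i)$ of corresponding rows of $V$ and $Q$.

Inputs are rational matrices $V,Q\in\mathbb O_{n,r}$. An algorithm *$\alpha$-approximates* the distance if, with probability at least $2/3$, its output lies between the distance and $\alpha$ times the distance.

## 2 Lower bounds

We use two standard hypotheses. The first is due to Impagliazzo and Paturi, and the second to Dinur and to Manurangsi and Raghavendra. We follow the formulation in [9, Conjectures 5 and 7], but for bounded-error randomized algorithms.

**Hypothesis 1 (ETH).** For some $c_0>0$, satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $O(2^{c_0N})$.

**Hypothesis 2 (Gap-ETH).** For some $c_0,\gamma,\Delta>0$, the following cannot be done in time $O(2^{c_0N})$. Given a 3-CNF formula with $N$ clauses, each variable occurring in at most $\Delta$ of them, distinguish a satisfiable formula from one in which every assignment satisfies fewer than $(1-\gamma)N$ clauses.

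We call formulas of the second kind *far from satisfiable*. All our lower bounds hold for the kind of input that arises late in a successful eigenvector computation.

**Definition 1 (Benign input).** An input $(V,Q)$ is *benign* if both matrices have coherence at most $2$, their entries have $O(\log n)$ bits, and $\operatorname{dist}_2(V,Q)\le n^{-1/3}$.

**Proposition 1.** *Assume Gap-ETH and fix $1\le\alpha<\sqrt2$. There are $c,C>0$ such that no algorithm $\alpha$-approximates the distance in time $O(2^{cr^2})$ on benign inputs with $2^r\le n\le2^{Cr}$. Under ETH alone, the same holds for time $O(2^{r^2/\log^Cr})$.*

In particular, Gap-ETH excludes time $n^{o(\log n)}$ for subspaces of dimension at most $\log_2n$. The reduction stores $\Theta(r)$ bits in each of $\Theta(r)$ columns of $O$. If the formula is satisfiable, some $O$ makes $Op$ nearly orthogonal to $q$, or better aligned with it, for every pair $(p,q)$ that encodes the formula. If it is far from satisfiable, every $O$ sends some $p$ almost to $-q$. For unit vectors these costs are about $\sqrt2$ and $2$.

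When $r$ is fixed, the same exponent governs the dependence on accuracy.

**Proposition 2.** *Assume ETH. There are $c,r_0>0$ such that, for every fixed $r\ge r_0$, no algorithm $(1+1/n)$-approximates the distance in time $O(n^{cr^2})$ on benign inputs with $r$ columns.*

The proof encodes values as vertices of planar polygons, a device familiar from [12]. We place $\Theta(r^2)$ polygons in one orthogonal matrix, so that each can be read along both a row and a column.

Proposition 1 uses exponentially many rows. With fewer rows, we can still store $\Theta(\log n)$ bits per dimension.

**Proposition 3.** *Assume Gap-ETH. There are $\varepsilon_0,c,C>0$ with the following property. Let $\ell$ be any polynomial-time computable integer function with $\log_2r\le\ell(r)\le r$ and $\ell(r+1)\le2\ell(r)$ for large $r$. Then no algorithm $(1+\varepsilon_0)$-approximates the distance in time $O(2^{cr\ell(r)})$ on benign inputs with $n\le2^{C\ell(r)}$.*

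## 3 Matching algorithms

For an $r\times r$ contraction $Z$, define

$$f_i(Z):=\|p_i\|^2+\|q_i\|^2-2\langle q_i,Zp_i\rangle,\qquad f(Z):=\max_if_i(Z).$$

The function $f$ is convex, and its minimum over $\mathbb O_r$ is the squared distance. The next lemma is a version of the rounding argument of [2].

**Lemma 1.** *If $O$ is an orthogonal polar factor of a contraction $Z$, then $f(O)\le\frac{2}{1+\sigma_{\min}(Z)}f(Z)$.*

*Proof.* Write $p=p_i$ and $q=q_i$ in the right and left singular bases of $Z$. Then

$$f_i(Z)=\sum_j\Big[\frac{1+\sigma_j}{2}(p_j-q_j)^2+\frac{1-\sigma_j}{2}(p_j+q_j)^2\Big],\tag{2}$$

while $f_i(O)=\sum_j(p_j-q_j)^2$. ∎

Minimizing $f$ over all contractions and rounding therefore gives a $\sqrt2$-approximation in polynomial time. So the range of $\alpha$ in Proposition 1 cannot be extended. The exponents in Propositions 1–3 cannot be improved either, beyond their constants.

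**Proposition 4.** *Let $0<\varepsilon\le1$. Up to a factor polynomial in the input length, the distance can be $(1+\varepsilon)$-approximated*

*(a) deterministically in time $(2/\varepsilon)^{O(r^2)}$;*

*(b) by a randomized algorithm in time $n^{C_\varepsilon r}$, where $C_\varepsilon$ depends only on $\varepsilon$.*

Part (b) rests on a dichotomy. A contraction with many singular values bounded away from one can be rounded randomly with almost no loss, and $O_\varepsilon(\log n)$ such values suffice. If no contraction of small cost has that many, then an optimal alignment is close to a low-rank correction of the convex minimizer. There are few enough such corrections to enumerate.

## 4 Applications

**Stopping criteria.** Let $A=\frac12(I+VV^\top)$. Its leading invariant subspace is spanned by $V$, and all its other eigenvalues equal $1/2$. Hence Assumption 1 of [6] holds with constant one, and the quantity $\mathsf{gap}$ of [6] equals the eigengap $1/2$. Since $A$ is computable from $V$, we obtain the following.

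**Corollary 1.** *Suppose a residual satisfies*

$$\operatorname{dist}_{2\to\infty}(V,Q)\le\mathsf{res}(A,Q)\le\alpha\operatorname{dist}_{2\to\infty}(V,Q)$$

*for all benign $(V,Q)$ and $A=\frac12(I+VV^\top)$, with a constant $\alpha<\sqrt2$. Under Gap-ETH, it cannot be evaluated in time $2^{o(r^2)}\operatorname{poly}(n)$.*

**The Procrustes proxy.** For comparison, an elementary argument locates the approximation factor of the proxy used in [6]. Let $Z_F$ minimize $\|Q-VZ\|_F$ over $\mathbb O_r$.

**Proposition 5.** *If $V$ has coherence $\mu$ and $\sigma=\sigma_{\min}(V^\top Q)$, then*

$$\|Q-VZ_F\|_{2\to\infty}\le\Big(1+\mu\sqrt{\tfrac{2r}{1+\sigma}}\Big)\operatorname{dist}_{2\to\infty}(V,Q).$$

*For all $r\ge1$ and $\mu\ge1$, there are real $V,Q$ of coherence $\mu$, with $\sigma$ arbitrarily close to one, for which the ratio of the proxy to the distance is at least $\mu\sqrt r$.*

## 5 Conclusions

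Near convergence, a singular value decomposition measures the entrywise error within a factor of about $\mu\sqrt r$, and one convex program reduces the factor to $\sqrt2$. Under Gap-ETH, any further constant improvement costs $2^{\Theta(r^2)}$ at logarithmic dimension. These are worst-case statements, and typical iterates may be much easier. We have not determined the constants in the exponents, nor whether Proposition 3 extends to every factor below $\sqrt2$.

## A Auxiliary results

**Lemma A.1** ([15, Theorems 4.4.5, 4.6.1 and 5.1.4]). *There are absolute constants $c,C>0$ such that, for $0<\eta<1$:*

*(a) An $a\times b$ matrix with independent mean-zero entries in $[-1,1]$ has norm at most $C(\sqrt a+\sqrt b)$ with positive probability.*

*(b) If $a\ge C\eta^{-2}b$, an $a\times b$ matrix with independent uniform entries $\pm a^{-1/2}$ has all singular values in $[1-\eta,1+\eta]$, with probability at least $1-2e^{-b}$.*

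*(c) If $P$ projects onto a uniformly random $j$-dimensional subspace of $\mathbb R^a$ and $\|x\|=1$, then $|\|Px\|^2-j/a|\le\eta$ with probability at least $1-2e^{-c\eta^2a}$.*

**Lemma A.2 (Nets).** *For $k\le r$ and $0<\eta<1$, one can list in time $(2/\eta)^{O(rk)}$ a set of matrices that comes within $\eta$ of every $r\times k$ contraction. In particular, an $\eta$-net of the unit sphere of $\mathbb R^r$ can be listed in time $(2/\eta)^{O(r)}$.*

*Proof.* Round the entries of a contraction, independently and without bias, to multiples of $h=c\eta/\sqrt r$. By Lemma A.1(a), some outcome has error at most $\eta$, and hence Frobenius norm at most $2\sqrt k$. List all grid points in that Frobenius ball. Its radius is $O(\sqrt{rk}/\eta)$ grid steps and its dimension is $rk$, so a volume comparison bounds their number by $(C/\eta)^{rk}$. For the sphere, take $k=1$, halve $\eta$ and normalize. ∎

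**Lemma A.3.** *Let $\mathcal S$ be a finite set of unit vectors whose pairwise inner products are at most $1-\kappa$, where $0<\kappa\le1$. If $x\in\operatorname{conv}(\mathcal S\cup\{0\})$ and $\|x\|^2\ge1-\beta>0$, then $x$ is within $2\beta/\kappa$ of a member of $\mathcal S$.*

*Proof.* Write $x=\sum_s\pi_ss$ with $\pi_s\ge0$ and $\sum_s\pi_s\le1$. Then $\|x\|^2\le1-\kappa+\kappa\sum_s\pi_s^2\le1-\kappa+\kappa\max_s\pi_s$. So some $\pi_s\ge1-\beta/\kappa$, and $\|x-s\|\le2(1-\pi_s)$. ∎

The next lemma converts a list of pairs into orthonormal bases.

**Lemma A.4 (Padding).** *Let $\mathcal I$ be a list of $n_0$ pairs in $\mathbb R^r$, all of whose vectors have norm at most $B$. Suppose it contains an anchor $(w_je_j,w_je_j)$ for each $j\le r$, with*

$$w_j\ge\tfrac12,\qquad B^2\sum_jw_j^{-2}\le3r.$$

*Given $0<\xi\le1/100$, one can construct in time $\operatorname{poly}(n_0,B,1/\xi)$ a benign input with $n\ge1/\xi$ rows and $r$ columns, and a number $\theta>0$, such that $|\theta\operatorname{dist}_{2\to\infty}(V,Q)-\operatorname{val}(\mathcal I)|\le\xi$.*

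*Proof.* Below, "poly" denotes a fixed polynomial in $n_0,B,1/\xi$. Note that $r\le n_0$. Multiply every vector by $U=\lceil2r/\xi\rceil$ and round its entries to the nearest integers. This changes each scaled cost by at most $\sqrt r\le\xi U$. The new vectors have norm at most $1.01UB$, and the anchors have integer weights $\omega_j\ge0.99Uw_j$.

A *correction* is a pair $(x,0)$ or $(0,x)$ with $x=e_i$ or $x=e_i\pm e_j$, $i\ne j$. It costs at most $\sqrt2\le\xi U$ under every $O$. Stack the first and the second vectors of the pairs into two matrices. A correction with $x=e_i\pm e_j$ changes entry $(i,j)$ of one Gram matrix by $\pm1$. So poly many corrections make both Gram matrices diagonal, and then equal to $gI$ with $g\le\mathrm{poly}$.

Let $T\ge g$ be an integer. For each $j$, append $\lfloor(T^2-g)/\omega_j^2\rfloor$ copies of the $j$th anchor. Then append fewer than $2\omega_j^2$ corrections for each $j$, so that both Gram matrices equal $T^2I$. Dividing by $T$ gives $V,Q\in\mathbb O_{n,r}$, and the claimed estimate holds with $\theta=T/U$.

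All but poly many rows are anchors, with a bound independent of $T$. Hence $n\le T^2\sum_j\omega_j^{-2}+\mathrm{poly}$, and both squared coherences are at most

$$\frac nr\cdot\frac{(1.01UB)^2}{T^2}\le3\Big(\frac{1.01}{0.99}\Big)^2+\frac{\mathrm{poly}}{T^2}.$$

Also $\operatorname{dist}_2(V,Q)\le\|V-Q\|_F\le\mathrm{poly}/T$ and $n\ge T^2/(2UB)^2$. Taking $T$ to be a sufficiently large polynomial gives coherence at most $2$, $\operatorname{dist}_2\le n^{-1/3}$, and $n\ge T\ge1/\xi$. The entries have denominator $T\le n$. ∎

A *test* is an inequality $\langle z,Ou\rangle\le b$ with unit vectors $u,z$ and $b\in[0,1]$. We represent it by the pair $(u,-z)/\sqrt{2+2b}$, whose squared cost is

$$\frac{1+\langle z,Ou\rangle}{1+b}.\tag{3}$$

The cost is at most one exactly when the test holds. The anchors $(e_j/2,e_j/2)$ always cost at most one. After adding them to a list of tests, Lemma A.4 applies with $B^2=1/2$.

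A *block* is a set of clauses. A *label* of a block is an assignment to its variables that satisfies its clauses. We regard labels of different blocks as distinct, and call them *consistent* if they agree on shared variables.

Blocks of size about $\sqrt N$ come from birthday repetition [1], and agreement among random blocks is studied in [9]. We need a version in which the total size of the blocks is $O(N)$. Its proof uses dependent random choice [10].

**Lemma A.5 (Agreement).** *For all $\gamma,\Delta,\delta>0$ there is an integer $R$ with the following property. Take a formula as in Hypothesis 2 and let $m=\lfloor\sqrt N\rfloor$. For each clause, sample $2R$ indices independently and uniformly from $[m]$, and put the clause in those blocks. With probability $1-o(1)$:*

*(i) every block has at most $4RN/m$ clauses;*

*(ii) if the formula is far from satisfiable, then under every choice of at most one label per block, fewer than $\delta m^2$ ordered pairs of distinct blocks have consistent labels.*

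*Proof.* Part (i) is a Chernoff bound. For (ii), fix a graph $H$ on $[m]$ with at least $\delta m^2$ ordered adjacent pairs, before sampling. Let $\xi>0$ be small and put $\theta=\xi\delta^2/2$. Call an ordered pair of vertices, possibly equal, *poor* if it has fewer than $\theta m$ common neighbors.

The neighborhood $W$ of a random vertex has $\mathbb E|W|^2\ge\delta^2m^2$, and it contains at most $\theta m^2$ poor pairs in expectation. So some neighborhood satisfies

$$|W|^2-\xi^{-1}\#\{\text{poor pairs in }W\}\ge\delta^2m^2/2.$$

Fix this $W$. It has at least $\delta m/2$ vertices, and at most a $\xi$ fraction of its pairs are poor.

The *root* of a clause is the first of its first $R$ samples to lie in $W$, if there is one. Each clause shares a variable with at most $D=3\Delta$ others. Call a clause $c$ *good* if it has a root and, for every other clause $c'$ sharing a variable with it,

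- $c'$ has a root, and
- one of the last $R$ samples of $c$ is adjacent in $H$ to both roots.

Given that they exist, roots are independent and uniform in $W$. Thus a clause is bad with probability at most

$$\beta=(D+1)(1-\delta/2)^R+D\xi+D(1-\theta)^R.$$

Choose $\xi$, and then $R$, so that $\beta^{\gamma/(D^2+1)}\le1/8$.

In the graph joining clauses that share a variable, clauses at mutual distance at least three are bad independently. Any $\gamma N$ clauses include at least $\gamma N/(D^2+1)$ at such distances. Therefore more than $\gamma N$ clauses are bad with probability at most $2^N8^{-N}$. There are at most $2^{m^2}\le2^N$ graphs $H$. So, with probability at least $1-2^{-N}$, every such $H$ has at least $(1-\gamma)N$ good clauses.

Suppose now that a choice of labels has at least $\delta m^2$ consistent pairs, and let $H$ be the graph of these pairs. Assign the variables of each good clause according to the label of its root. If good clauses $c,c'$ share a variable, both root labels are consistent with the label of a block containing $c$, so they agree on that variable. All good clauses are thus satisfied by one assignment, and the formula is not far from satisfiable. ∎

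The last lemma is a quantitative form of Halmos's observation that, in infinite dimensions, contractions are weak limits of unitary operators [11].

**Lemma A.6.** *For $0<\zeta<1$ there is $C_\zeta$ such that the following holds. Let $\Sigma$ be a diagonal matrix of order $k\ge C_\zeta\log(2n)$ with entries in $[0,1]$, and fix $n$ pairs $(p_i,q_i)$ in $\mathbb R^k$. One can sample $O\in\mathbb O_k$ in polynomial time so that, with probability at least $0.9$,*

$$|\langle q_i,(O-\Sigma)p_i\rangle|\le\zeta\|p_i\|\|q_i\|\quad\text{for all }i.$$

*Proof.* Let $t=\lceil4/\zeta\rceil$ and $b=\lceil C\zeta^{-2}\log(2nt)\rceil$. We incur four errors, each at most $\frac\zeta4\|p_i\|\|q_i\|$. The first comes from rounding the entries of $\Sigma$ down to multiples of $1/t$.

The largest eigenspace now has dimension at least $k/(t+1)$. Inside it, choose uniformly random, mutually orthogonal $b$-dimensional subspaces, one for each other eigenvalue, and give each subspace that eigenvalue. The change has norm at most one and is supported on a uniformly random subspace $W$ of the largest eigenspace, with $\dim W\le tb$. For large $C_\zeta$, Lemma A.1(c) gives $\|P_Wp_i\|\le\frac\zeta4\|p_i\|$ for all $i$, with probability at least $0.95$. This bounds the second error.

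Every eigenspace $L$ now has dimension at least $b$. If its eigenvalue is $\sigma$, let $O$ act on $L$ as $2P-I$, where $P$ projects onto a random subspace of $L$ of dimension $\lfloor\frac{1+\sigma}2\dim L\rfloor$. The mean of $2P-I$ is within $2/b\le\zeta/4$ of $\sigma I$, which is the third error.

By polarization and Lemma A.1(c), the contribution of $L$ to $\langle q_i,Op_i\rangle$ is within $\frac\zeta4\|P_Lp_i\|\|P_Lq_i\|$ of its mean. This holds for all $i$ and $L$ with probability at least $0.95$. Summing over $L$ with Cauchy–Schwarz bounds the fourth error. ∎

## B Omitted proofs

### B.1 Proof of Proposition 1

**Construction.** Fix $k\ge5$ with $(2-1/k)/(1+5/k)>\alpha^2$, and set

$$\tau=k^{-2},\qquad L=2k^4,\qquad\delta=\frac1{4k^2L^2}.$$

Form the $m$ blocks of Lemma A.5. They have $2^{O(m)}$ labels in total. Let $r=C_0m$ for a large integer constant $C_0$. For every label $a$, draw $s_a$ independently and uniformly from $\{\pm r^{-1/2}\}^r$. By Hoeffding's inequality, with probability $1-o(1)$,

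$$|\langle s_a,s_{a'}\rangle|\le\tau^2/2\qquad(a\ne a').\tag{4}$$

For every $k$-element set $J\subseteq[m]$, define

$$u_J=\frac1{\sqrt k}\sum_{j\in J}e_j,\qquad\mathcal S_J=\Big\{\frac1{\sqrt k}\sum_{j\in J}s_{a_j}\ :\ a_j\text{ labels block }j,\text{ and the }a_j\text{ are pairwise consistent}\Big\}.$$

By (4), the members of $\mathcal S_J$ have norm at most $2$. Let $\mathcal N$ be a $(1/k)$-net of the unit sphere of $\mathbb R^r$. Include the test

$$\langle z,Ou_J\rangle\le5/k$$

for every $J$ and every $z\in\mathcal N$ such that $\langle z,s\rangle\le4/k$ for all $s\in\mathcal S_J$. Add the anchors $(e_j/2,e_j/2)$. The list is built in time $2^{O(r)}$.

**Satisfiable formulas.** Fix a satisfying assignment before drawing the vectors, and let $a_1,\dots,a_m$ be its labels. By Lemma A.1(b), with probability $1-o(1)$ the matrix $[s_{a_1}\cdots s_{a_m}]$ is within $1/k$ of its polar factor. Extend that factor to $O\in\mathbb O_r$. Each $Ou_J$ is then within $1/k$ of a member of $\mathcal S_J$. All tests hold, so the value is at most one.

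**Formulas far from satisfiable.** Let $O\in\mathbb O_r$ be arbitrary. For $i\le m$, let $\Lambda_i$ be the set of labels $a$, of any block, with $\langle Oe_i,s_a\rangle>\tau$. By (4),

$$|\Lambda_i|^2\tau^2\le\Big\|\sum_{a\in\Lambda_i}s_a\Big\|^2\le|\Lambda_i|+|\Lambda_i|^2\tau^2/2,$$

so $|\Lambda_i|\le L$. Call an ordered pair $(i,j)$ of distinct blocks *linked* if

1. $\Lambda_i$ contains a label of block $j$, or
2. some label of block $i$ in $\Lambda_i$ is consistent with some label of block $j$ in $\Lambda_j$.

There are at most $Lm$ pairs of the first kind. To count the second kind, give each block $i$ a uniformly random one of its own labels from $\Lambda_i$, when there is one. Each pair of the second kind becomes consistent with probability at least $L^{-2}$. By Lemma A.5, there are thus at most $L^2\delta m^2$ such pairs.

A random $k$-element set therefore contains a linked pair with probability at most $k^2(L/m+L^2\delta)$, which is less than one for large $m$. Fix a set $J$ without linked pairs. For $s\in\mathcal S_J$,

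$$\langle Ou_J,s\rangle=\frac1k\sum_{i,j\in J}\langle Oe_i,s_{a_j}\rangle.$$

Every term with $i\ne j$ is at most $\tau$. Since the $a_j$ are pairwise consistent, at most one term with $i=j$ exceeds $\tau$. Hence $\langle Ou_J,s\rangle\le(1+k^2\tau)/k=2/k$.

Choose $z\in\mathcal N$ within $1/k$ of $Ou_J$. Then $\langle z,s\rangle\le4/k$ for all $s\in\mathcal S_J$, so the test for $(J,z)$ is in the list. But $\langle z,Ou_J\rangle\ge1-1/k$. By (3), the squared value is at least $(2-1/k)/(1+5/k)>\alpha^2$.

**Running time.** Lemma A.4 with $\xi=2^{-r}$ gives a benign input with $2^r\le n\le2^{O(r)}$. For large $N$, an $\alpha$-approximation distinguishes the two cases. Since $r^2\le C_0^2N$, an algorithm with time $O(2^{cr^2})$ solves the gap problem in time $2^{cC_0^2N+O(\sqrt N)}$. For small $c$ this contradicts Gap-ETH.

For ETH, first apply the quasi-linear PCP theorem [8], as stated in [9, Theorem 6]. In polynomial time, it maps a 3-CNF formula with $M$ clauses to one with $N=O(M\log^{a}M)$ clauses and bounded occurrence, for a constant $a$. Satisfiable formulas stay satisfiable, and the others become far from satisfiable for a constant $\gamma$. Then $r=o(M)$ and $r^2/\log^{a+1}r=o(M)$. ∎

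### B.2 Proof of Proposition 2

In this proof, constants in $O(\cdot)$ may depend on $r$. Let $k=\lfloor r/4\rfloor$, and take a 3-CNF formula with $N$ clauses.

**A grid of cells.** Divide the clauses evenly among $k$ columns. The *type* of a variable is the set of columns in which it occurs. Divide the variables of each type evenly among $k$ rows. Cell $(i,j)$ holds the variables of row $i$ that occur in column $j$. It has at most $3\lceil N/k\rceil/k+2^k$ variables, and hence at most $\nu=O(2^{3N/k^2})$ assignments, where we take $\nu\ge4$.

Let $\mathcal P$ be the regular $\nu$-gon inscribed in the unit circle. Distinct vertices have inner product at most $1-\kappa$, where $\kappa=1-\cos(2\pi/\nu)=\Theta(\nu^{-2})$. For each cell, fix a map from the vertices onto its assignments. We forbid two kinds of tuples of vertices:

- those on two cells of one row that disagree on a variable;
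- those on at most three cells of one column that falsify a clause of that column.

There are $O(\nu^3)$ forbidden tuples. The formula is satisfiable exactly when one can choose a vertex for each cell and avoid them all.

**Construction.** Let $\tau=c_r\kappa$, for a small constant $c_r>0$. Write

$$O=\begin{bmatrix}G&*\\X&*\end{bmatrix},\qquad G\in\mathbb R^{(r-2k)\times(r-2k)},\quad X\in\mathbb R^{2k\times(r-2k)}.$$

Cell $(i,j)$ owns the $2\times2$ submatrix of $X$ in rows $2i-1,2i$ and columns $2j-1,2j$. Call its first column $\tau x_{ij}$ and its first row $\tau x'_{ij}$. Impose the following conditions.

1. In each cell's submatrix, entries $(1,2)$ and $(2,1)$ both equal entry $(2,2)$.
2. Each $x_{ij}$ lies in $\mathcal P$.
3. For odd $l<2k$, we have $0\le G_{ll}\le\sqrt{1-k\tau^2}$, and $|G_{l'l}|\le3k^2\tau^2$ for $l'\ne l$.
4. For each forbidden tuple $(v_1,\dots,v_t)$ on cells $c_1,\dots,c_t$ of a column, $\sum_a\langle v_a,x_{c_a}\rangle\le t-\kappa$. For a forbidden tuple in a row, the same holds with $x'$.

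These conditions amount to $O(\nu^3)$ linear inequalities. Each involves a single row or a single column of $O$, and each holds at the zero matrix. After normalization they are therefore tests. Add the anchors $(e_j/2,e_j/2)$.

**Satisfiable formulas.** Choose vertices that avoid all forbidden tuples. Give a cell with vertex $(a,b)$ the submatrix $\tau\left[\begin{smallmatrix}a&b\\b&b\end{smallmatrix}\right]$, and set the rest of $X$ to zero. Then $\|X\|^2\le3k^2\tau^2<1$. Take the orthogonal dilation [11]

$$O=\begin{bmatrix}(I-X^\top X)^{1/2}&-X^\top\\X&(I-XX^\top)^{1/2}\end{bmatrix}.$$

Conditions 1, 2 and 4 hold by construction. Condition 3 holds because $G\succeq0$, $\|G-I\|\le\|X\|^2$, and column $l$ of $X$ has squared norm $k\tau^2$. So the value is at most one.

**Unsatisfiable formulas.** Suppose some $O$ violates no test by more than $\tau^4$. Column $2j-1$ of $O$ is a unit vector, so condition 3 gives

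$$\sum_i\|x_{ij}\|^2\ge k-O(\tau^2).$$

Condition 2 gives $x_{ij}\in(1+2\tau^3)\mathcal P$. Consequently $\|x_{ij}\|^2\ge1-O(\tau^2)$ for every cell. By Lemma A.3, $x_{ij}$ is within $O(\tau^2/\kappa)$ of a vertex, and by condition 1, so is $x'_{ij}$, with the same vertex. For small $c_r$, both distances are at most $\kappa/10$.

These vertices must contain a forbidden tuple. Its sum in condition 4 is at least $t-3\kappa/10$, but may be at most $t-\kappa+O(\tau^3)$. This is a contradiction. By (3), the squared value is therefore at least $1+\tau^4/2$, and the value is at least $1+\tau^4/5$.

**Running time.** Apply Lemma A.4 with $\xi=\tau^4/100$. Since $1/n\le\xi$, a $(1+1/n)$-approximation decides satisfiability. We have $n=O(\nu^C)$, and the reduction takes time $\nu^C\operatorname{poly}(N)$, where $C$ does not depend on $r$.

As $r\le7k$, an algorithm with time $O(n^{cr^2})$ decides satisfiability in time $(2^{147CcN}+2^{3CN/k^2})\operatorname{poly}(N)$. For small $c$ and large $r_0$, this contradicts ETH. ∎

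### B.3 Proof of Proposition 3

Choose a small $\eta>0$ depending on $\gamma$, and then a large integer $C_1$ depending on $\eta$. The constants in expressions such as $O(\eta)$ are absolute.

**Parameters.** For a given $r$, put

$$K=\min\{C_1\ell(r),\lfloor r/(C_1+1)\rfloor\},\qquad d=r-K,\qquad\lambda=\sqrt{d/K}.$$

For large $r$ we have $K\ge C_1\log_2d$, $d\ge C_1K$ and $K=\Theta(\ell(r))$. Given a formula with $N$ clauses, take the least $r$ with $dK\ge C_1N$. The growth condition on $\ell$ gives $N=\Theta(r\ell(r))$, with constants independent of $\ell$. In particular $N\ge d$ for large $N$.

Divide the clauses evenly into $d$ blocks. Each has at most $2N/d\le2K/C_1$ clauses, so there are at most $2^{7K/C_1}$ labels in total. For each label $a$, draw $s_a$ independently and uniformly from $\{\pm K^{-1/2}\}^K$. With probability $1-o(1)$, distinct labels satisfy $|\langle s_a,s_{a'}\rangle|\le\eta$.

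**Construction.** A *probe* is a vector $u=e_i$ or $u=(e_i\pm e_j)/\sqrt2$ in $\mathbb R^d$, with $i<j$. In the first case, let $\mathcal S_u$ consist of the $s_a$ for labels $a$ of block $i$. In the second, let it consist of the $(s_a\pm s_{a'})/\sqrt2$, with the sign of $u$, for consistent labels $a,a'$ of blocks $i,j$. Let $h_u$ be the support function of $\mathcal C_u=\operatorname{conv}(\mathcal S_u\cup\{0\})$.

Write $\mathbb R^r=\mathbb R^K\oplus\mathbb R^d$, and let $\mathcal N$ be an $\eta$-net of the unit sphere of $\mathbb R^K$. For a large absolute constant $C_2$, include the following pairs.

1. The tests $\langle(z,0),O(z',0)\rangle\le0$, for $z,z'\in\mathcal N$.
2. For every probe $u$ and $z\in\mathcal N$, the pair $\big((0,\lambda u),(-z,\lambda u)\big)$ divided by $\sqrt{3+2h_u(z)+C_2\eta}$.
3. Anchors of weight $1/2$ on the first $K$ coordinates, and of weight $w=\lambda/\sqrt{2+C_2\eta}$ on the others.

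All vectors have norm at most $w$, and $w^2(4K+d/w^2)\le3d$. So Lemma A.4 applies.

**Satisfiable formulas.** Let $S\in\mathbb R^{d\times K}$ have as rows the vectors $s_a$ of a fixed satisfying assignment. Write $S/\lambda=XH$ in polar form, with $X\in\mathbb O_{d,K}$. By Lemma A.1(b), $\|H-I\|\le\eta$ with probability $1-o(1)$. Take

$$O=\begin{bmatrix}0&X^\top\\X&I-XX^\top\end{bmatrix}\in\mathbb O_r.$$

The tests in item 1 hold. For a probe $u$, the vector $y=\lambda X^\top u=H^{-1}S^\top u$ is within $O(\eta)$ of $S^\top u\in\mathcal S_u$. Hence

$$\|O(0,\lambda u)-(-z,\lambda u)\|^2=\|y+z\|^2+\|y\|^2\le2+\|z\|^2+2h_u(z)+O(\eta).$$

This handles item 2 and, with $z=0$, the anchors of weight $w$. So the value is at most one.

**Formulas far from satisfiable.** Suppose that

$$O=\begin{bmatrix}G&Y\\X&*\end{bmatrix}\in\mathbb O_r$$

gives every pair cost at most $1+\eta$. Item 1 implies $\|G\|=O(\eta)$. Define

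$$x_u=\lambda X^\top u,\qquad y_u=\lambda Yu,\qquad\mathcal E_u=\|x_u\|^2+\|y_u\|^2,$$

and use the subscript $i$ when $u=e_i$.

Let $E$ consist of the first $K$ columns of $I_r$, and let $\rho=O(0,\lambda u)-(-z,\lambda u)$. Then $E^\top\rho=y_u+z$ and $(OE)^\top\rho=G^\top z-x_u$. The matrix $[E,\ OE]$ has squared norm $1+\|G\|$, so

$$\|y_u+z\|^2+\|x_u-G^\top z\|^2\le(1+\|G\|)\|\rho\|^2.$$

By item 2, the vectors $x_u,y_u$ are therefore bounded by an absolute constant. Expanding the squares, and using item 3 for $z=0$, gives

$$\mathcal E_i\le2+O(\eta),\qquad\mathcal E_u-2+2\langle y_u,z\rangle\le2h_u(z)+O(\eta).\tag{5}$$

The second inequality extends from $\mathcal N$ to all unit $z$, since both sides are $O(1)$-Lipschitz. Call a probe *tight* if $\mathcal E_u\ge2-\sqrt\eta$. By (5), a tight probe has $y_u$ within $O(\sqrt\eta)$ of $\mathcal C_u$.

Orthogonality of $O$ gives

$$\frac1d\sum_i\|x_i\|^2=\frac1d\sum_i\|y_i\|^2=1-\frac{\|G\|_F^2}{K}\ge1-O(\eta).$$

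By (5) and Markov's inequality, all but an $O(\sqrt\eta)$ fraction of the probes $e_i$ are tight. The tight ones have $\|y_i\|^2\le1+O(\sqrt\eta)$, and the others contribute $O(\sqrt\eta)$ to the average of $\|y_i\|^2$. By Markov's inequality again, all but an $O(\eta^{1/4})$ fraction are tight and have $\|y_i\|^2\ge1-\eta^{1/4}$. For each such $i$, Lemma A.3 gives a label $a_i$ of block $i$ with $\|y_i-s_{a_i}\|=O(\eta^{1/4})$.

We claim that these labels are pairwise consistent. For two such indices $i<j$, the parallelogram law shows that one of the probes $u=(e_i\pm e_j)/\sqrt2$ is tight. With that sign, $s=(s_{a_i}\pm s_{a_j})/\sqrt2$ is within $O(\eta^{1/4})$ of $\mathcal C_u$. If $a_i$ and $a_j$ were inconsistent, every $s'\in\mathcal C_u$ would satisfy $\langle s,s'\rangle\le(1+3\eta)/2$. Since $\|s\|^2\ge1-\eta$, this is impossible for small $\eta$.

One assignment thus satisfies a $1-O(\eta^{1/4})\ge1-\gamma$ fraction of the clauses, a contradiction. So the value exceeds $1+\eta$.

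**Running time.** The list is built in time $2^{O(K)}$. Lemma A.4 with $\xi=\eta/100$ gives a benign input with $n\le2^{O(\ell(r))}$. Approximating its distance within $1+\varepsilon_0$, where $\varepsilon_0=\eta/2$, distinguishes the two cases. Since $N=\Theta(r\ell(r))$, the claim follows from Gap-ETH. ∎

### B.4 Proof of Proposition 4

Let $O_\star$ minimize $f$ over $\mathbb O_r$. Each algorithm produces a list of orthogonal matrices and returns the least value of $\sqrt f$ among them. It suffices to show that the list contains some $O$ with $f(O)\le(1+\varepsilon)f(O_\star)$.

**Part (a).** Let $\eta=\varepsilon/3$. For each $W$ in the $\eta$-net of Lemma A.2 with $k=r$, minimize $f$ over contractions $Z$ with $\|Z-W\|\le2\eta$, and take a polar factor. If $\|W-O_\star\|\le\eta$, the minimizer has $f(Z)\le f(O_\star)$ and $\sigma_{\min}(Z)\ge1-\varepsilon$. Lemma 1 then loses a factor of at most $2/(2-\varepsilon)\le1+\varepsilon$.

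**Part (b).** Let $\eta=(\varepsilon/15)^2$, $\zeta=\eta^2$ and $k=\lceil C_\zeta\log(2n)\rceil$. If $k\ge r$, use part (a). Otherwise let $\mathcal N$ be an $\eta$-net for the $r\times k$ contractions, and let $Z_0$ minimize $f$ over all contractions. Perform two searches.

1. For each $G\in\mathcal N$, minimize $f$ over contractions with $\|ZG\|\le1-2\eta$. If the minimizer has at least $k$ singular values that are at most $1-\eta$, round it in its singular bases. Replace the singular values above $1-\eta$ by one, and apply Lemma A.6 to the remaining diagonal block.
2. For each $G,H\in\mathcal N$, minimize $f$ over contractions with $\|Z-Z_0-2HG^\top\|\le8\sqrt\eta$, and take a polar factor.

There are $(2/\eta)^{O(rk)}=n^{O_\varepsilon(r)}$ programs. Put $M=(Z_0+O_\star)/2$. By convexity, $f(M)\le f(O_\star)$.

*Case 1: at least $k$ singular values of $M$ are at most $1-4\eta$.* Some $S\in\mathbb O_{r,k}$ has $\|MS\|\le1-4\eta$. Take $G\in\mathcal N$ within $\eta$ of $S$. Then $M$ is feasible in the first search, so the minimizer has $f(Z)\le f(O_\star)$. On the $k$-dimensional range of $G$, the norm of $Z$ is at most $(1-2\eta)/(1-\eta)\le1-\eta$. So $Z$ is rounded.

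Split the sum (2) according to whether $\sigma_j>1-\eta$. The part with large singular values grows by a factor of at most $2/(2-\eta)\le1+\eta$. Let $p,q$ be the components of $p_i,q_i$ in the other part. That part is at least $\eta(\|p\|^2+\|q\|^2)$. With probability at least $0.9$, it grows by at most $\zeta(\|p\|^2+\|q\|^2)$, simultaneously for all $i$. Thus $f(O)\le(1+\eta)f(O_\star)$.

*Case 2: fewer than $k$ singular values of $M$ are at most $1-4\eta$.* Some $S\in\mathbb O_{r,k}$ has $\|Mx\|\ge1-4\eta$ for every unit $x$ orthogonal to its range. For such $x$, the parallelogram law gives

$$\|(O_\star-Z_0)x\|^2\le4-4\|Mx\|^2\le32\eta.$$

Take $G,H\in\mathcal N$ within $\eta$ of the contractions $S$ and $(O_\star-Z_0)S/2$, respectively. Then

$$\|O_\star-Z_0-2HG^\top\|\le\sqrt{32\eta}+5\eta\le7\sqrt\eta.$$

So $O_\star$ is feasible in the second search, and the minimizer is within $15\sqrt\eta=\varepsilon$ of it. Lemma 1 applies as in part (a).

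**Precision.** The distance is zero exactly when $VV^\top=QQ^\top$, which can be checked directly. Otherwise it is at least $2^{-\mathrm{poly}}$ in the input length, because every entry of the rational matrix $VV^\top-QQ^\top$ has magnitude at most twice the distance. Each program used in the analysis has a bounded feasible region containing a ball of radius $\Omega(\eta)$. The ellipsoid method therefore solves it to the required additive accuracy in time polynomial in the input length and $\log(1/\varepsilon)$. All other programs may be stopped after the same time. The rounding steps are carried out to the same accuracy, and these errors are absorbed by starting with $\varepsilon/2$. ∎

### B.5 Proof of Proposition 5

Let $Z_\star$ attain (1), with value $D$. Write $V^\top Q=Z_FH$ in polar form, where $H$ has eigenvalues $h_j\in[\sigma,1]$. Express $R=Z_\star^\top Z_F$ in an eigenbasis of $H$. Since $2(1-hx)\ge(1+h)(1-x)$ for $h\le1$ and $x\ge-1$,

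$$nD^2\ge\|Q-VZ_\star\|_F^2=\sum_j2(1-h_jR_{jj})\ge\frac{1+\sigma}{2}\|Z_F-Z_\star\|_F^2.$$

The upper bound now follows from $\|Q-VZ_F\|_{2\to\infty}\le D+\mu\sqrt{r/n}\,\|Z_F-Z_\star\|$.

For the example, let $n-1$ be a power of two with $n>2\mu^2r$. Put $a=\mu\sqrt{r/n}$ and $b=\sqrt{(1-a^2)/(n-1)}\le n^{-1/2}$. Let the first columns of $V$ and $Q$ be $(a,b,\dots,b)$ and $(a,-b,\dots,-b)$. Give both matrices the same remaining columns, each consisting of a zero followed by a distinct, normalized, nonconstant column of the Sylvester–Hadamard matrix of order $n-1$.

The first row has norm $a$, and every other row has squared norm $(r-a^2)/(n-1)\le a^2$. So both coherences equal $\mu$. Moreover $V^\top Q=\operatorname{diag}(2a^2-1,1,\dots,1)$, so $Z_F=\operatorname{diag}(-1,1,\dots,1)$ and $\sigma=1-2a^2\to1$ as $n\to\infty$. The proxy equals $2a$, while $Z=I$ shows that the distance is at most $2b$. Their ratio is at least $a/b\ge\mu\sqrt r$. ∎
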